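\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\theoremstyle{plain}
\newtheorem{tm}{Theorem}
\newtheorem{prop}[tm]{Proposition}
\newtheorem{lm}[tm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[tm]{Remark}

\begin{document}

\title{The transition for sums of Weibull-like random variables: a short proof by truncation at the maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S_n$ be a sum of $n$ independent copies of a centered random variable $X$ with finite variance such that $\log\p(X\ge x)\sim -qx^{1-\epsilon}$ as $x\to\infty$, where $q>0$ and $0<\epsilon<1$. Assuming a finite moment of some order greater than two, Brosset, Klein, Lagnoux and Petit found the asymptotics of $\log\p(S_n\ge x_n)$ at the transition $x_n=Cn^{1/(1+\epsilon)}$. We give a short elementary proof of their theorem, without the extra moment. The upper bound is one application of the exponential Chebyshev inequality, after conditioning on the largest summand. The lower bound comes from the central limit theorem.
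\end{abstract}

\section{Introduction}\label{sec:intro}

Cram\'er's method \cite{Cramer} for the deviations of a sum of independent and identically distributed (i.i.d.) random variables needs a finite exponential moment. Stretched exponential tails provide the basic example in which that moment is missing. Exact asymptotics for such tails go back to A.V.~Nagaev \cite{AVN}, who assumed a density equivalent to $e^{-|x|^{1-\epsilon}}$. They were extended to other sufficiently regular tails by S.V.~Nagaev \cite{SVN}, Borovkov \cite{Bor}, and Borovkov and Mogul'skii \cite{BM}, among others.

\medskip

Here only the logarithm of the tail is prescribed. Throughout the paper, $X$ is a real random variable such that, for some $q>0$ and $\epsilon\in(0,1)$,
\begin{equation}\label{eq:tail}
\log\p(X\ge x)\sim -h(x)\quad\text{as } x\to\infty,\qquad\text{where } h(x):=qx^{1-\epsilon},
\end{equation}
and
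\begin{equation}\label{eq:var}
\E[X]=0,\qquad \sigma^2:=\E[X^2]<\infty .
\end{equation}
By \eqref{eq:tail}, $\sigma>0$. Let $X_1,X_2,\dots$ be independent copies of $X$, with partial sums $S_n$ and $S_0=0$. We write $s_+=\max(s,0)$, and $a_n\ll b_n$ when $a_n/b_n\to0$. The sum can reach a level $x_n\gg n^{1/2}$ by a Gaussian fluctuation, at logarithmic cost $x_n^2/(2n\sigma^2)$, or by one jump, at cost $h(x_n)$. The transition is the scale $n^{1/(1+\epsilon)}$ at which these costs are comparable.

Brosset, Klein, Lagnoux and Petit \cite[Theorem 3]{BKLP} obtained the rate function at the transition under \eqref{eq:tail}, \eqref{eq:var} and $\E[|X|^{2+\gamma}]<\infty$ for some $\gamma>0$. They split the event $\{S_n\ge x_n\}$ according to the number $m$ of summands above $x_n^\epsilon$. The term $m=0$ is handled by a one-sided G\"artner--Ellis theorem, and the term $m=1$ by a one-sided contraction principle. The other terms need two uniform estimates, one of them on an $m$-dimensional integral, and a discretization. This is the simplest earlier proof that we know. The extension to triangular arrays in \cite{KLP} rests on a similar decomposition, and the recent multivariate results of \cite{GPT} leave the transition aside.

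The contribution of this paper is a proof that needs none of these steps. We condition on the value $y$ of the largest summand. The other summands are then truncated at $y$, so the exponential Chebyshev inequality applies to them with any parameter up to about $h(y)/y$. The best such parameter gives the rate function for all $y$ at once, because $h(y)/y$ is decreasing.

Several ingredients are borrowed. Lemma \ref{lm:laplace} is a truncation estimate in the tradition of Fuk and Nagaev \cite{FN}, and is essentially Lemmas 3 and 4 of Bakhshizadeh, Maleki and de la Pe\~na \cite{BMP}, who use it at a deterministic level. Lemma \ref{lm:blocks} and its proof by blocks are classical; see de Acosta \cite{deA}. The lower bound combines one jump with a Gaussian fluctuation, as in \cite[Section 3.3]{KLP}. Singling out the largest summand by symmetry is the basis of the simulation algorithms of Asmussen and Kroese \cite{AK}. For Weibull-like variables, related estimates of the sum under constraints on its largest term appear in Dyszewski, Gantert and H\"ofelsauer \cite{DGH}, and in Jansen \cite{Jansen}, who studies the maximum at the transition scale. What we have not found elsewhere is the direct derivation of the sharp upper bound in Proposition \ref{prop:upper}.

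Section \ref{sec:main} contains the statements, and Section \ref{sec:prelim} the two lemmas with their proofs. The main theorem is proved in Section \ref{sec:proof}. Section \ref{sec:other}, which is not needed for it, recovers the two neighboring ranges.

\section{Main result}\label{sec:main}

To place the main theorem, we first recall what happens on either side of the transition (see \cite{EL,Bor,BKLP}).

\begin{tm}[Gaussian range]\label{tm:gauss}
Assume \eqref{eq:tail} and \eqref{eq:var}. If $n^{1/2}\ll x_n\ll n^{1/(1+\epsilon)}$, then
\[
\log\p(S_n\ge x_n)\sim-\frac{x_n^2}{2n\sigma^2}.
\]
\end{tm}

\begin{tm}[Maximal jump range]\label{tm:jump}
Assume \eqref{eq:tail} and \eqref{eq:var}. If $x_n\gg n^{1/(1+\epsilon)}$, then
\[
\log\p(S_n\ge x_n)\sim\log\p\Bigl(\max_{1\le i\le n}X_i\ge x_n\Bigr)\sim-qx_n^{1-\epsilon}.
\]
\end{tm}

The next statement is \cite[Theorem 3]{BKLP}, with the moment of order $2+\gamma$ removed from the assumptions.

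\begin{tm}[Transition]\label{tm:main}
Assume \eqref{eq:tail} and \eqref{eq:var}. If $C>0$ and $x_n=Cn^{1/(1+\epsilon)}$, then
\[
\lim_{n\to\infty}\frac{n}{x_n^2}\log\p(S_n\ge x_n)=-J(C),
\quad\text{where}\quad
J(C):=\inf_{0\le t\le1}\left\{\frac{q(1-t)^{1-\epsilon}}{C^{1+\epsilon}}+\frac{t^2}{2\sigma^2}\right\}.
\]
\end{tm}

It is convenient to write the rate function before scaling. For $x>0$, let
\[
I_n(x):=\min_{0\le u\le x}\left\{h(x-u)+\frac{u^2}{2n\sigma^2}\right\}.
\]
This is the least cost of sharing $x$ between a jump $x-u$ and a Gaussian fluctuation $u$. The substitution $u=tx_n$ shows that
\begin{equation}\label{eq:scaling}
I_n(x_n)=\frac{x_n^2}{n}\,J(C)\qquad\text{when } x_n=Cn^{1/(1+\epsilon)}.
\end{equation}

\section{Preliminary results}\label{sec:prelim}

The first lemma bounds the Laplace transform of $X$ truncated at a high level. The parameter $\theta$ absorbs all error terms and will tend to $1$ at the end.

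\begin{lm}[Truncated Laplace transform]\label{lm:laplace}
Assume \eqref{eq:tail} and \eqref{eq:var}, and let $\theta\in(0,1)$. Then $\E[(1+X^2)e^{\theta h(X_+)}]<\infty$, and there exists $y_0>0$ such that
\[
\E\bigl[e^{\theta\lambda X}\ind_{X\le y}\bigr]\le e^{\theta\lambda^2\sigma^2/2}
\qquad\text{for all } y\ge y_0 \text{ and } 0\le\lambda\le h(y)/y .
\]
\end{lm}

\begin{proof}
The first expectation is at most $1+\sigma^2+\sum_{j\ge1}(1+j^2)e^{\theta h(j)}\p(X\ge j-1)$. The series converges, since its general term is $e^{-(1-\theta+o(1))h(j)}$ by \eqref{eq:tail}.

Taylor's formula gives $e^s\le1+s+\frac12s^2e^{s_+}$ for all real $s$. For $y>0$, we also have $\E[X\ind_{X\le y}]\le\E[X]=0$. Hence, for $0\le\lambda\le h(y)/y$,
\[
\E\bigl[e^{\theta\lambda X}\ind_{X\le y}\bigr]
\le1+\frac{\theta^2\lambda^2}{2}\,\E\bigl[X^2e^{\theta X_+h(y)/y}\ind_{X\le y}\bigr].
\]
The last integrand tends to $X^2$ as $y\to\infty$. It is at most $X^2e^{\theta h(X_+)}$, because $z\mapsto h(z)/z$ is decreasing. By dominated convergence, its expectation is at most $\sigma^2/\theta$ for all $y$ large enough. We conclude with $1+s\le e^s$.
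\end{proof}

The second lemma does not use the tail assumption.

\begin{lm}[Gaussian lower bound]\label{lm:blocks}
Assume \eqref{eq:var} with $\sigma>0$. If $n^{1/2}\ll z_n\ll n$, then
\[
\liminf_{n\to\infty}\frac{n}{z_n^2}\log\p(S_n\ge z_n)\ge-\frac1{2\sigma^2}.
\]
\end{lm}

\begin{proof}
Fix $a>0$, and set $k=\lceil z_n^2/(a^2\sigma^2n)\rceil$ and $m=\lfloor n/k\rfloor$. Then $k\to\infty$, $m\to\infty$ and $z_n/k\sim a\sigma\sqrt m$. Divide the $n$ summands into $k$ blocks, each of length $m$ or $m+1$. If every block has sum at least $z_n/k$, then $S_n\ge z_n$. Therefore
\[
\p(S_n\ge z_n)\ge\min\bigl\{\p(S_m\ge z_n/k),\ \p(S_{m+1}\ge z_n/k)\bigr\}^k .
\]
By the central limit theorem, the minimum tends to $\p(N\ge a)$, with $N$ standard Gaussian. So the lower limit in the statement is at least $(a\sigma)^{-2}\log\p(N\ge a)$, which tends to $-1/(2\sigma^2)$ as $a\to\infty$.
\end{proof}

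\section{Proof of Theorem \ref{tm:main}}\label{sec:proof}

\subsection{Principal estimate}

\begin{prop}\label{prop:upper}
Assume \eqref{eq:tail} and \eqref{eq:var}, and let $\theta\in(0,1)$. There exists $K<\infty$, depending only on $\theta$ and on the law of $X$, such that
\[
\p(S_n\ge x)\le Kn\,e^{-\theta I_n(x)}\qquad\text{for all } n\ge1 \text{ and } x>0 .
\]
\end{prop}

\begin{proof}
Take $y_0$ from Lemma \ref{lm:laplace}, put $Y=\max(X,y_0)$, and consider the nondecreasing function
\[
G(y):=\p(S_{n-1}\ge x-y,\ X_1\le y,\dots,X_{n-1}\le y).
\]
At least one summand is maximal. By symmetry and independence,
\[
\p(S_n\ge x)\le n\,\p\Bigl(S_n\ge x,\ X_n=\max_{1\le i\le n}X_i\Bigr)=n\,\E[G(X)]\le n\,\E[G(Y)].
\]
The constant $K:=\E[e^{\theta h(Y)}]$ is finite by Lemma \ref{lm:laplace}, so it is enough to show that
\begin{equation}\label{eq:claim}
G(y)\le e^{-\theta(I_n(x)-h(y))}\qquad\text{for all } y\ge y_0 .
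\end{equation}

If $y\ge x$, this holds because $I_n(x)\le h(x)\le h(y)$. If $y_0\le y<x$, set
\[
\lambda:=\min\left\{\frac{x-y}{n\sigma^2},\ \frac{h(y)}{y}\right\}
\qquad\text{and}\qquad
u:=n\sigma^2\lambda\in[0,x-y].
\]
The exponential Chebyshev inequality and Lemma \ref{lm:laplace} give
\begin{equation}\label{eq:cheb}
G(y)\le e^{-\theta\lambda(x-y)}\,\E\bigl[e^{\theta\lambda X}\ind_{X\le y}\bigr]^{n-1}
\le\exp\left[-\theta\left(\lambda(x-y)-\frac{n\sigma^2\lambda^2}{2}\right)\right].
\end{equation}
By the choice of $\lambda$, either $x-u-y=0$ or $\lambda=h(y)/y$. In both cases,
\[
\lambda(x-u-y)=\frac{h(y)}{y}(x-u)-h(y)\ge h(x-u)-h(y),
\]
since $x-u\ge y$ and $z\mapsto h(z)/z$ is decreasing. Consequently,
\[
\lambda(x-y)-\frac{n\sigma^2\lambda^2}{2}
=\lambda(x-u-y)+\frac{u^2}{2n\sigma^2}
\ge I_n(x)-h(y).
\]
Inserting this in \eqref{eq:cheb} proves \eqref{eq:claim}.
\end{proof}

\subsection{Upper and lower bounds at the transition}

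Let $x_n=Cn^{1/(1+\epsilon)}$. Then $n^{1/2}\ll x_n\ll n$ and $\log n\ll x_n^2/n$.

\medskip

\textit{Upper bound.} Proposition \ref{prop:upper} and \eqref{eq:scaling} yield, for every $\theta\in(0,1)$,
\[
\limsup_{n\to\infty}\frac{n}{x_n^2}\log\p(S_n\ge x_n)\le-\theta J(C).
\]
Now let $\theta\to1$.

\medskip

\textit{Lower bound.} Fix $t\in(0,1)$. By independence,
\[
\p(S_n\ge x_n)\ge\p\bigl(X\ge(1-t)x_n\bigr)\,\p(S_{n-1}\ge tx_n).
\]
Apply \eqref{eq:tail} to the first factor, and Lemma \ref{lm:blocks} with $z_{n-1}=tx_n$ to the second:
\[
\liminf_{n\to\infty}\frac{n}{x_n^2}\log\p(S_n\ge x_n)\ge-\frac{q(1-t)^{1-\epsilon}}{C^{1+\epsilon}}-\frac{t^2}{2\sigma^2}.
\]
The right side is continuous in $t\in[0,1]$, so its supremum over $(0,1)$ is $-J(C)$. Theorem \ref{tm:main} is proved. \qed

\section{Proof of Theorems \ref{tm:gauss} and \ref{tm:jump}}\label{sec:other}

In both ranges $\log n\ll h(x_n)$, so \eqref{eq:tail} gives
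\begin{equation}\label{eq:union}
\log\bigl(n\p(X\ge x_n)\bigr)\sim\log\p(X\ge x_n)\sim-h(x_n).
\end{equation}

\begin{proof}[Proof of Theorem \ref{tm:gauss}]
The lower bound is Lemma \ref{lm:blocks}. For the upper bound, fix $\theta\in(0,1)$. Since $x_n^2/n\ll h(x_n)$, Lemma \ref{lm:laplace} applies for large $n$ with $y=x_n$ and $\lambda=x_n/(n\sigma^2)$. Thus
\begin{align*}
\p(S_n\ge x_n)
&\le n\p(X\ge x_n)+e^{-\theta\lambda x_n}\,\E\bigl[e^{\theta\lambda X}\ind_{X\le x_n}\bigr]^n\\
&\le n\p(X\ge x_n)+e^{-\theta x_n^2/(2n\sigma^2)}.
\end{align*}
By \eqref{eq:union}, the first term is negligible compared with the second. Let $\theta\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tm:jump}]
The probability that the maximum reaches $x_n$ lies between $\p(X\ge x_n)$ and $n\p(X\ge x_n)$, so \eqref{eq:union} gives its asymptotics. The lower bound for the sum follows from $\p(S_n\ge x_n)\ge\p(X\ge x_n)\p(S_{n-1}\ge0)$, where the last factor tends to $1/2$. For the upper bound, use $h(x-u)\ge(x-u)h(x)/x$ for $0\le u\le x$ to get
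\begin{equation}\label{eq:chord}
I_n(x)\ge\min_{u\in\mathbb{R}}\left\{(x-u)\frac{h(x)}{x}+\frac{u^2}{2n\sigma^2}\right\}
=h(x)\left(1-\frac{q\sigma^2n}{2x^{1+\epsilon}}\right).
\end{equation}
Hence $I_n(x_n)\ge(1-o(1))h(x_n)$. Apply Proposition \ref{prop:upper} and let $\theta\to1$.
\end{proof}

\begin{rem}
Inequality \eqref{eq:chord} shows what is gained by truncating at the maximum. Suppose that $x^{1+\epsilon}>q\sigma^2n$. With the usual deterministic level $y=x$, the best parameter allowed by Lemma \ref{lm:laplace} is $\lambda=h(x)/x$. The resulting exponent is $\theta$ times the right side of \eqref{eq:chord}, in which $h$ has been replaced by its chord on $[0,x]$. This loss is negligible in the maximal jump range, but at the transition it is of the same order as $I_n(x)$.
\end{rem}

\end{document}
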